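\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf On the relative error of rational interpolants\\[4pt]
of Markov functions: a proof by the Schwarz lemma}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $r$ be the rational interpolant of type $[m-1|m]$ of a Markov function $f$ at $2m$ points which lie off the cut and are symmetric with respect to the real axis. Beckermann, Bisch and Luce bounded $1-r/f$ at real points off the cut in terms of the corresponding error for an inverse square root, and in terms of a Blaschke product. We give a short proof of their theorem with the same constants. The quotient $r/f$ omits the negative real axis, so that the Schwarz lemma applies to a Cayley transform of $\sqrt{r/f}$, and no polynomial extremal problem has to be solved. The argument also shows that their general Blaschke product bound holds at all complex points off the cut.
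\end{abstract}

\section{Introduction and statement of the results}

A standard way to compute a fractional power or the logarithm of a matrix is to replace the scalar function by a rational one. Functions such as $z^{\gamma}$ with $-1<\gamma<0$ and $\log(z)/(z-1)$ can be treated together, since they are Markov functions,
\begin{equation}\label{markov}
 f^{[\mu]}(z)=\int\frac{d\mu(x)}{z-x},\qquad
 \supp(\mu)\subset[\alpha,\beta],\quad -\infty\le\alpha<\beta<\infty .
\end{equation}
Here $\mu$ is a positive measure with infinite support and $\int(1+|x|)^{-1}d\mu(x)<\infty$. In order to handle bounded and unbounded intervals at once, we put $\ell(z)=z-\alpha$ for finite $\alpha$, and $\ell(z)=1$ for $\alpha=-\infty$. The model example is
\begin{equation}\label{nu}
 f^{[\nu]}(z)=\frac{1}{\sqrt{\ell(z)(z-\beta)}},\qquad
 d\nu(x)=\frac{dx}{\pi\sqrt{\ell(x)(\beta-x)}}\quad\text{on }(\alpha,\beta).
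\end{equation}
The normalization of $\nu$ has no effect on relative errors.

Throughout, $m\ge1$, and $z_1,\dots,z_{2m}\in\mathbb C\setminus[\alpha,\beta]$ is a list of nodes which, counting multiplicities, is invariant under complex conjugation. We write $r_m^{[\mu]}$ for the rational function of type $[m-1|m]$ (numerator degree $\le m-1$, denominator degree $\le m$) which interpolates $f^{[\mu]}$ at these nodes in the sense of Hermite.

The main theorem of Beckermann, Bisch and Luce \cite[Theorem~2.1]{BBL22} bounds the relative error $1-r_m^{[\mu]}/f^{[\mu]}$ on any set $\mathbb E\subset\mathbb R\setminus[\alpha,\beta]$, independently of $\mu$. It first compares with the measure $\nu$, and then with a Blaschke product $G_{2m}$ vanishing at the nodes. Their a priori estimate and their stopping criterion for matrix functions rest on this result, see also the thesis \cite{Bis21}. The proof in \cite{BBL22} starts from a classical integral formula and expresses the error through a weighted $L^2$ extremal problem for polynomials. This is majorized by a weighted $L^\infty$ problem, which is solved by a change of variables, a factorization of the weight and an equioscillation argument. Finally, the solution is related to $r_m^{[\nu]}$.

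We replace both extremal problems by one observation. The numbers $f^{[\mu]}(z)$ and $r_m^{[\mu]}(z)$ are positive combinations of the numbers $1/(z-x)$, $x\in[\alpha,\beta]$, so their quotient is never negative. Hence
\[
 \psi=\frac{1-\sqrt{r_m^{[\mu]}/f^{[\mu]}}}{1+\sqrt{r_m^{[\mu]}/f^{[\mu]}}}
\]
has modulus less than one. It vanishes at the nodes, and so $|\psi|\le|G_{2m}|$ by the Schwarz lemma. Together with the sign of the error and the explicit form of $r_m^{[\nu]}$, this gives all the inequalities of \cite[Theorem~2.1]{BBL22}. Apart from the maximum principle, we only use the existence of Gauss quadrature rules.

The theorem is stated and proved in \S\ref{sec_real}, along with the extension of its general Blaschke product bound to $\mathbb C\setminus[\alpha,\beta]$. In \S\ref{sec_disk} we note that, for $\beta<-1$, this extension improves the estimate of \cite{BBL22} on the unit disk for nodes of arbitrary multiplicity.

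\section{The relative interpolation error}\label{sec2}

The link between rational interpolants of Markov functions and orthogonality with varying weights goes back to Gonchar and L\'opez Lagomasino \cite{Gon78,GL78}, see also Stahl and Totik \cite[\S6.1]{ST92}. For Pad\'e approximants, error bounds in the cut plane were derived from continued fractions by Henrici and Pfluger \cite{HP66} and by Gragg \cite{Gra68}. Ganelius \cite{Gan82} and Braess \cite{Bra87} estimated the absolute error for specially chosen nodes. For general nodes and the relative error, the closest work is \cite{BBL22}. The device used below, subordination to the Koebe function of a function which omits a ray, is classical in geometric function theory, see \cite[Chapter~6]{Dur83} for background. We are not aware of an earlier application of it to the present problem.

\subsection{Estimates on the real line and in the cut plane}\label{sec_real}

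Let $\Omega=\overline{\mathbb C}\setminus[\alpha,\beta]$, which contains $\infty$ exactly when $\alpha$ is finite. The principal root
\[
 s=s(z)=\sqrt{(z-\beta)/\ell(z)}
\]
maps $\Omega$ conformally onto the right half-plane, and $f^{[\nu]}=1/(\ell s)$. Let $\varphi$ be a conformal map of $\Omega$ onto the exterior of the closed unit disk which, like the maps used in \cite{BBL22}, commutes with conjugation. Then $\varphi=\pm(c+s)/(c-s)$ for some $c>0$, and with $s_j=s(z_j)$ we have
\begin{equation}\label{G}
 G_{2m}(z):=\prod_{j=1}^{2m}\frac{\varphi(z)-\varphi(z_j)}{1-\varphi(z)\varphi(z_j)}
 =\prod_{j=1}^{2m}\frac{s_j-s(z)}{s_j+s(z)} .
\end{equation}
Since the list of the $s_j$ is invariant under conjugation, this is a finite Blaschke product of the right half-plane. Thus $|G_{2m}|<1$ in $\Omega$, $|G_{2m}|$ tends to $1$ at the boundary of $\Omega$, and the zeros of $G_{2m}$ are the nodes. Also, $G_{2m}$ is real on $\mathbb R\setminus[\alpha,\beta]$. Finally, let
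\[
 \omega(z)=\pm\prod_{j=1}^{2m}(z-z_j),\qquad\text{with the sign for which $\omega>0$ on $[\alpha,\beta]$.}
\]

Parts (b) and (c) of the following statement make up \cite[Theorem~2.1]{BBL22}.

\begin{Thm}\label{main}
Let $\mu,\nu$ be as in \eqref{markov} and \eqref{nu}, and let the list $z_1,\dots,z_{2m}\in\mathbb C\setminus[\alpha,\beta]$ be invariant under conjugation. Let $\mathbb E\subset\mathbb R\setminus[\alpha,\beta]$, denote by $\|\cdot\|_{\mathbb E}$ the supremum norm on $\mathbb E$, and put $\eta_{2m}=\|G_{2m}\|_{\mathbb E}$.
\begin{enumerate}
\item[(a)] For all $z\in\mathbb C\setminus[\alpha,\beta]$,
\[
 \Bigl|1-\frac{r_m^{[\mu]}(z)}{f^{[\mu]}(z)}\Bigr|\le\frac{4|G_{2m}(z)|}{(1-|G_{2m}(z)|)^2}.
\]
\item[(b)] (General case.) With the last bound read as $+\infty$ if $\eta_{2m}=1$,
\[
 \Bigl\|1-\frac{r_m^{[\mu]}}{f^{[\mu]}}\Bigr\|_{\mathbb E}
 \le\Bigl\|1-\Bigl(\frac{r_m^{[\nu]}}{f^{[\nu]}}\Bigr)^2\Bigr\|_{\mathbb E}
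 \le\frac{4\eta_{2m}}{(1-\eta_{2m})^2}.
\]
\item[(c)] (Positive case.) If all real nodes have even multiplicity, or more generally\footnote{The condition $\omega\ge0$ on $\mathbb E$ says that each point of $\mathbb E$ other than a node is separated from $[\alpha,\beta]$ by an even number of real nodes, counting multiplicities. It therefore also covers the parity condition for finite unions of intervals given in the footnote to \cite[Theorem~2.1]{BBL22}.} if $\omega\ge0$ on $\mathbb E$, then
\[
 \Bigl\|1-\frac{r_m^{[\mu]}}{f^{[\mu]}}\Bigr\|_{\mathbb E}
 \le2\,\Bigl\|1-\frac{r_m^{[\nu]}}{f^{[\nu]}}\Bigr\|_{\mathbb E}\le4\eta_{2m}.
\]
\end{enumerate}
\end{Thm}

We need a few classical facts about the interpolant, which are also the starting point of \cite{BBL22}, see \cite[Lemma~6.1.2]{ST92}. We include their proof in order to be self-contained.

\begin{Lem}\label{gauss}
The interpolant $r_m^{[\mu]}$ exists, is unique, and has the form $\sum_{k=1}^m a_k/(z-x_k)$ with $a_k>0$ and distinct $x_k\in(\alpha,\beta)$. On $\mathbb R\setminus[\alpha,\beta]$, the relative error $1-r_m^{[\mu]}/f^{[\mu]}$ has the sign of $\omega$.
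\end{Lem}

\begin{proof}
The $m$-point Gauss rule\footnote{Only the moments of $d\mu/\omega$ up to order $2m-1$ enter, and these are finite even for $\alpha=-\infty$. Indeed, they determine a monic polynomial $Q$ of degree $m$ orthogonal to all polynomials of lower degree, and orthogonality forces $m$ sign changes of $Q$ in $(\alpha,\beta)$. Division by $Q$ shows that the interpolatory rule at these points is exact up to degree $2m-1$. Its weights are thus the integrals of the squared Lagrange polynomials, and are positive.} for the positive measure $d\mu/\omega$ provides distinct $x_k\in(\alpha,\beta)$ and $a_k>0$ such that $\int g\,d\mu=\sum_k a_kg(x_k)$ whenever $\omega g$ is a polynomial of degree $\le2m-1$. With $Q(x)=\prod_k(x-x_k)$ and $z\in\mathbb C\setminus[\alpha,\beta]$, this applies to
\[
 g(x)=\frac1{z-x}\Bigl(1-\frac{\omega(z)}{Q(z)^2}\,\frac{Q(x)^2}{\omega(x)}\Bigr),
\]
and gives
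\[
 f^{[\mu]}(z)-\sum_{k=1}^m\frac{a_k}{z-x_k}
 =\frac{\omega(z)}{Q(z)^2}\int\frac{Q(x)^2}{\omega(x)}\,\frac{d\mu(x)}{z-x}.
\]
The factor $\omega(z)$ shows that the sum is an interpolant. It is the only one, because the difference of two interpolants has a numerator of degree $\le 2m-1$ with $2m$ zeros. For real $z$, the integral has the same sign as $f^{[\mu]}(z)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We write $G=G_{2m}$, and use the Koebe function in the form
\[
 K(t)=\frac{4t}{(1+t)^2}=1-\Bigl(\frac{1-t}{1+t}\Bigr)^2,\qquad
 |K(t)|\le\frac{4|t|}{(1-|t|)^2}\quad\text{for }|t|<1 .
\]

\emph{Step 1: the Schwarz lemma.}
Since $\mu$ and the $a_k$ are positive, $f^{[\mu]}(z)$ and $r_m^{[\mu]}(z)$ both lie in the open lower half-plane if $\operatorname{Im}z>0$, and in the open upper half-plane if $\operatorname{Im}z<0$. Both are positive if $z>\beta$, and negative if $z<\alpha$. For finite $\alpha$, their quotient has a positive limit at $\infty$. Hence $q=r_m^{[\mu]}/f^{[\mu]}$ is analytic in $\Omega$ and omits $(-\infty,0]$. Its principal square root has positive real part, so that
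\[
 \psi=\frac{1-\sqrt q}{1+\sqrt q}\qquad\text{is analytic in $\Omega$, with}\qquad |\psi|<1,\quad 1-q=K(\psi).
\]
In particular $\psi$ vanishes at the nodes, counting multiplicities. So $\psi/G$ is analytic in $\Omega$, and since $|G|\to1$ at the boundary, the maximum principle yields
\begin{equation}\label{schwarz}
 1-\frac{r_m^{[\mu]}}{f^{[\mu]}}=K(\psi)\qquad\text{with}\qquad|\psi|\le|G|\quad\text{in }\Omega .
\end{equation}
This proves (a).

\emph{Step 2: the measure $\nu$.}
Separating even and odd powers of $s$, we write $\prod_j(s_j\pm s)=A(s^2)\pm sB(s^2)$ with $\deg A=m$ and $\deg B\le m-1$.\footnote{This splitting is familiar from Newman's approximation of $|x|$ \cite{New64}. The resulting formula for $r_m^{[\nu]}$ is \cite[Eqn.~(2.8)]{BBL22}.} As $s^2=(z-\beta)/\ell$, the function
\[
 f^{[\nu]}\,\frac{1-G}{1+G}=\frac1{\ell s}\,\frac{sB(s^2)}{A(s^2)}
 =\frac{\ell^{m-1}B(s^2)}{\ell^mA(s^2)}
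\]
is rational in $z$, of type $[m-1|m]$. It interpolates $f^{[\nu]}$ at the zeros of $G$, and hence equals $r_m^{[\nu]}$. Therefore
\begin{equation}\label{model}
 1-\frac{r_m^{[\nu]}}{f^{[\nu]}}=\frac{2G}{1+G},\qquad
 1-\Bigl(\frac{r_m^{[\nu]}}{f^{[\nu]}}\Bigr)^2=K(G).
\end{equation}

\emph{Step 3: real arguments.}
At a point of $\mathbb E$, both $\psi$ and $G$ belong to $(-1,1)$. By \eqref{schwarz} and \eqref{model} they have the signs of the relative errors for $\mu$ and $\nu$, so by Lemma~\ref{gauss} both have the sign of $\omega$. Thus $\psi$ lies between $0$ and $G$. Since $K$ is increasing on $(-1,1)$ and $K(0)=0$, we get
\[
 |K(\psi)|\le|K(G)|\le\frac{4|G|}{(1-|G|)^2}.
\]
If $\omega\ge0$ at this point, then $G\ge0$, and
\[
 0\le K(\psi)\le K(G)\le2\,\frac{2G}{1+G}\le4G .
\]
In view of \eqref{schwarz} and \eqref{model}, taking suprema over $\mathbb E$ gives (b) and (c).
\end{proof}

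\begin{Rem}
For finite $\alpha$, the first inequality in (b) becomes an equality after taking the supremum over $\mu$. To see this, consider
\[
 f_*(z)=\frac{f^{[\nu]}(z)^2}{r_m^{[\nu]}(z)}=\frac1{(z-\alpha)(z-\beta)\,r_m^{[\nu]}(z)} .
\]
By Lemma~\ref{gauss}, $r_m^{[\nu]}$ is negative at $\alpha$, positive at $\beta$, and has a negative derivative at its $m-1$ zeros, which lie between its poles. So $f_*$ has only simple poles, all in $[\alpha,\beta]$ and with positive residues. It vanishes at $\infty$ and interpolates $f^{[\nu]}$ at the nodes. For $0<\varepsilon<1$, the function $(1-\varepsilon)f_*+\varepsilon f^{[\nu]}$ is therefore of the form \eqref{markov}, with interpolant $r_m^{[\nu]}$. As $\varepsilon\to0$, its relative error tends pointwise to $1-r_m^{[\nu]}/f_*=1-(r_m^{[\nu]}/f^{[\nu]})^2$.
\end{Rem}

\subsection{The unit disk}\label{sec_disk}

The $L^2$ extremal property used in \cite{BBL22} requires a real argument, and the unit disk $\mathbb D$ is treated there by a separate proof. Here it is a special case of Theorem~\ref{main}(a).

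\begin{Cor}\label{disk}
In the setting of Theorem~\ref{main}, let $\beta<-1$ and $\eta'_{2m}=\max_{|z|\le1}|G_{2m}(z)|$. Then
\[
 \Bigl\|1-\frac{r_m^{[\mu]}}{f^{[\mu]}}\Bigr\|_{\overline{\mathbb D}}\le\frac{4\eta'_{2m}}{(1-\eta'_{2m})^2},
 \qquad
 \bigl\|f^{[\mu]}-r_m^{[\mu]}\bigr\|_{\overline{\mathbb D}}\le f^{[\mu]}(-1)\,\frac{4\eta'_{2m}}{(1-\eta'_{2m})^2}.
\]
\end{Cor}

\begin{proof}
The first bound follows from Theorem~\ref{main}(a). For $|z|\le1$ and $x\le\beta$ we have $|z-x|\ge-1-x>0$, and hence $|f^{[\mu]}(z)|\le f^{[\mu]}(-1)$. This gives the second bound.
\end{proof}

The second bound is the general case of \cite[Theorem~2.6]{BBL22} without the factor $(1-\beta)/(-1-\beta)$, which is unbounded as the cut approaches the disk. That theorem also contains a different estimate for nodes of even multiplicity, which we do not consider.

\section{Conclusion}

The Blaschke product bound of Beckermann, Bisch and Luce is an instance of the Schwarz lemma. Step~1 of the proof does not even use that $r_m^{[\mu]}$ is rational: it applies to the Cauchy transforms of any two nonzero positive measures on $[\alpha,\beta]$ which agree at the nodes. This explains why the bound does not depend on the measure, and identifies the expression $4\eta/(1-\eta)^2$ as the maximum modulus of the Koebe function $K$ on the disk of radius $\eta$.

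\end{document}
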